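# Uniform Affine Approximations Determine the Complexity of Separable Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Frank-Wolfe methods (FW) is well understood for classes of objectives, such as all smooth or all Lipschitz convex functions. A bound for a class does not say how hard one given objective is, or whether a better choice of linear subproblems would minimize it faster.

We answer both questions for separable convex objectives. We give a formula for the optimal number of linear minimizations, which involves only the errors of the best uniform affine approximations to the components. It is correct up to universal constants for each objective, in every dimension $n\ge2$ and at every accuracy, for deterministic and randomized methods alike. We also give a parameter-free FW variant that attains the optimal rate whenever no small set of coordinates dominates. Its neighborhoods scale as the square root of the step size. Neighborhoods proportional to the step size can prevent convergence.

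## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal D}\ f(x)=\sum_{i=1}^n f_i(x_i),\tag{1}$$
where each $f_i:\mathbb R\to\mathbb R$ is convex and the compact convex set $\mathcal D$ is accessed by minimizing linear functions over it. Examples include sparse and low-rank estimation [Richard et al., 2012] and matrix completion with an $\ell_1$ loss.

When $f$ is not differentiable, it is unclear which linear functions to use. Cheung and Li [2017] proposed the best uniform affine approximation to $f$ near the current iterate. They argued that the quality of this approximation governs the performance of FW. This raises three questions. How large should the neighborhood be? What rate results for a given $f$? Can another method do better?

We show that uniform affine approximation governs the performance of *all* methods. Let $E_i(r)$ be the worst error of the best affine approximation to $f_i$ on an interval of radius $r$. Suppose $\mathcal D$ lies in a translate of $K$, an $\ell_p$ ball with $2\le p\le\infty$. Up to universal constants, the number of linear minimizations needed for accuracy $\epsilon$ is the least $k$ such that
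$$\sup_{a\in K}\ \sum_{i=1}^n\log\Big(1+\frac{k\,E_i(|a_i|/\sqrt k)}{\epsilon}\Big)\le k.\tag{2}$$
The classical bounds $1/\epsilon$, $1/\epsilon^2$ and $n\log(1/\epsilon)$ are special cases. The formula also covers arbitrary mixtures of kinks, curvature and scales across the coordinates, with no logarithmic gap.

## 2 Background

### 2.1 Frank-Wolfe and the Oracle Model

A *linear minimization oracle* (LMO) maps $\xi\in\mathbb R^n$ to a point of $\arg\min_{s\in\mathcal D}\langle\xi,s\rangle$. FW calls it with $\xi=\nabla f(x^{(k)})$ and moves toward the answer with step size $\alpha^{(k)}=2/(k+2)$. Its error is $O(C_f/k)$, where $C_f$ is the curvature constant [Clarkson, 2010; Jaggi, 2013]. A single kink can make $C_f$ infinite.

We measure the size of $\mathcal D$ by a body $K$ of the following kind.

**Assumption 2.1.** $K\subset\mathbb R^n$ is a convex body that is invariant under sign changes of the coordinates, and $K^2=\{(a_1^2,\dots,a_n^2):a\in K\}$ is convex.

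This is the quadratic convexity of Donoho et al. [1990]. It holds for weighted $\ell_p$ balls with $2\le p\le\infty$.

**Definition 2.2.** Fix $f$ and $K$. An *instance* consists of vectors $c,z\in\mathbb R^n$ and a nonempty compact convex set $\mathcal D\subseteq z+K$ with an LMO. A method knows $f,K,c,z,\epsilon$ and sees $\mathcal D$ only through the LMO. It must return a point of $\mathcal D$ that minimizes $f+\langle c,\cdot\rangle$ to within $\epsilon$.

We write $T_{\rm det}(f,K,\epsilon)$ for the least number of calls with which a deterministic method solves every instance. We define $T_{\rm ran}$ likewise for randomized methods that succeed with probability at least $2/3$ on every instance.

The method may query any vectors and do any computation between calls. Because of the term $c$, these quantities ignore the affine part of $f$, as $C_f$ does.

### 2.2 Existing Work

For Lipschitz objectives in Euclidean geometry, $O(1/\epsilon^2)$ calls suffice, by smoothing [Lan, 2013; Argyriou et al., 2014; Thekumparampil et al., 2020] or by solving the dual [Cox et al., 2014]. Lan [2013] proved that $1/\epsilon^2$ and $1/\epsilon$ are optimal for the Lipschitz and smooth classes in high dimension. In low dimension, cutting planes applied to the dual need $O(n\log(1/\epsilon))$ calls [Nemirovski and Yudin, 1983].

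More recently, Grimmer and Liu [2026] and Pokutta [2026] proved LMO lower bounds over strongly convex sets. Bullins et al. [2026] bounded the first-order complexity of Lipschitz classes in general geometries. These results concern the hardest objective in a class. We know of no earlier formula that is tight for each separable objective.

The FWUA algorithm of Cheung and Li [2017] is the closest work. It assumes Lipschitz, piecewise twice differentiable components. It uses one radius for all coordinates, proportional to the step size, and freezes that radius at an iteration computed from $\epsilon$. No lower bound is given.

Our proofs use several known ideas:

- The upper bound combines the center of gravity method with a level method [Lemaréchal et al., 1995].
- The lower bound builds on the nested boxes of Nemirovski and Yudin, and on the sign-revealing argument of Braun et al. [2017].
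- The passage between boxes and ellipsoids follows Donoho et al. [1990].
- Our radii resemble the coordinatewise scales of AdaGrad [Duchi et al., 2011], whose link to quadratic convexity is due to Levy and Duchi [2019].

### 2.3 Measuring the quality of a linear approximation

**Definition 2.3.** The **Chebyshev modulus** of $f_i$ is
$$E_i(r)=\sup_{x\in\mathbb R}\ \min_{\ell\text{ affine}}\ \max_{|y-x|\le r}|f_i(y)-\ell(y)|.$$
We write $\kappa(f,K,\epsilon)$ for the least integer $k\ge1$ that satisfies (2).

For example, $E_i(r)=r/2$ for $|x|$, and $E_i(r)=r^2/2$ for $x^2$.

**Assumption 2.4.** $f$ has the form (1) with $n\ge2$, and each $E_i$ is finite.

Finiteness holds for Lipschitz components, for components with Hölder derivative, and for their sums. Both assumptions are in force throughout. The constants $c_0$, $C$ and those hidden in $O$, $\Omega$, $\Theta$ are universal unless stated otherwise.

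## 3 Oracle Complexity with Uniform Approximations

**Theorem 3.1.** For every $f$, $K$ and $\epsilon>0$,
$$c_0\,\kappa(f,K,\epsilon)\ \le\ T_{\rm ran}(f,K,\epsilon)\ \le\ T_{\rm det}(f,K,\epsilon)\ \le\ C\,\kappa(f,K,\epsilon).$$

The number $kE_i(|a_i|/\sqrt k)$ acts as the curvature constant of coordinate $i$ under a budget of $k$ calls. It is constant for a quadratic and grows like $\sqrt k$ for a kink. When it is below $\epsilon$, its cost in (2) is linear, as in FW. When it is above $\epsilon$, its cost is logarithmic, as in bisection. The theorem says that these costs add.

The upper bound keeps a log-concave distribution over slopes and queries its mean. Each time the duality gap halves, the method retains what it has learned about the expensive coordinates and resets the others to a Gaussian. A complete restart would lose a logarithmic factor.

The lower bound must work for the given $f$, so all of the difficulty has to be placed in $\mathcal D$. We hide the optimal slope in a sequence of nested boxes. A discrepancy argument steers each box to a region where the conjugate of $f$ is nearly affine, so that knowing $f$ does not help to find the next box.

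## 4 FWUA and Convergence

The method behind Theorem 3.1 is expensive between calls, so we now turn to a simple one. The best affine approximation to a convex function on an interval has the slope of the secant. FWUA passes these slopes to the LMO, and it remains to choose the radii $\tau$.

### 4.1 Update $\tau$

Radii proportional to the step size are too small.

**Proposition 4.1.** Fix $\beta\ge1$. There are a separable piecewise linear $f$ on $\mathbb R^2$, a triangle of $\ell_\infty$ diameter 2 and a starting point with the following property. With $\alpha^{(k)}=2/(k+2)$ and any radii $\tau^{(k)}\le\beta\alpha^{(k)}$, FWUA has error at least $1/(4\beta)$ at every iteration.

The freezing step of Cheung and Li therefore cannot be dropped. We instead give each coordinate its own radius, the root of a discounted sum of its squared steps.

> **Algorithm 1: FWUA with root-sum-square radii**
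>
> Let $x^{(0)}\in\mathcal D$ and $\tau^{(0)}=0\in\mathbb R^n$. For $k=0,1,\dots$:
>
> 1. $\alpha^{(k)}\gets2/(k+2)$.
> 2. $\xi_i\gets\big[f_i(x_i^{(k)}+\tau_i^{(k)})-f_i(x_i^{(k)}-\tau_i^{(k)})\big]/(2\tau_i^{(k)})$. Use the right derivative if $\tau_i^{(k)}=0$.
> 3. $s^{(k)}\gets\mathrm{LMO}(\xi)$.
> 4. $x^{(k+1)}\gets x^{(k)}+\alpha^{(k)}(s^{(k)}-x^{(k)})$.
> 5. $(\tau_i^{(k+1)})^2\gets(1-\alpha^{(k)})(\tau_i^{(k)})^2+(x_i^{(k+1)}-x_i^{(k)})^2$.

The algorithm uses no target accuracy, diameter, norm or Lipschitz constant.

**Theorem 4.2.** For every $K$ such that $\mathcal D$ lies in a translate of $K$, and every $k\ge1$, Algorithm 1 satisfies
$$f(x^{(k)})-\min_{\mathcal D}f\ \le\ C\sup_{a\in K}\sum_{i=1}^nE_i\big(|a_i|/\sqrt k\big).$$

This is the guarantee obtained from (2) by replacing $\log(1+u)$ with $u$. It is optimal when no few terms dominate the sum.

**Corollary 4.3.** Let $a\in K$ and $\mathcal E=\sum_iE_i(|a_i|/\sqrt k)>0$, and suppose that no term exceeds $\mathcal E/k$. Then $T_{\rm ran}(f,K,\mathcal E/2)=\Omega(k)$.

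In particular, let all $E_i$ equal a nonzero $E$, let $K$ be the $\ell_p$ ball of radius $R$, and let $k\le n$. Put $\mathcal E=nE(Rn^{-1/p}k^{-1/2})$. Algorithm 1 has error $O(\mathcal E)$ after $k$ calls, and every method needs $\Omega(k)$ calls to reach $\mathcal E/2$.

## 5 Examples

### 5.1 Weighted Losses

**Corollary 5.1.** The complexity is

(a) $\Theta\big(1+\sum_i\log(1+w_i^2R^2/\epsilon^2)\big)$ for $f=\sum_iw_i|x_i|$, when $K$ is the Euclidean ball of radius $R$;

(b) $\Theta\big(1+\sum_i\log(1+w_iR^2/\epsilon)\big)$ for $f=\sum_iw_ix_i^2$, when $K=[-R,R]^n$.

Take $w_i=i^{-\beta}$ in (a), with $\beta>1/2$ fixed, $R=1$ and $n$ large. The complexity has order $\epsilon^{-1/\beta}$, although the bound for the Lipschitz class is $\epsilon^{-2}$.

### 5.2 Sparse and Low-Rank Structure

**Corollary 5.2.** Let $f(X)=\|X-Y\|_F^2+\lambda\|X\|_1$ on matrices with $n\ge2$ entries. In the worst case over $Y$ and over convex domains inside a known translate of the trace norm ball of radius $\delta$, the optimal number of calls is
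$$\Theta\Big(1+n\log\Big(1+\frac{\delta^2}{n\epsilon}+\frac{\lambda^2\delta^2}{\epsilon^2}\Big)\Big).$$

**Discussion.** The term $n\lambda^2\delta^2/\epsilon^2$ that arises from smoothing the $\ell_1$ norm is thus unavoidable in this model until it reaches $n$. The lower bound concerns unknown subsets of the ball. It does not restrict algorithms that exploit an explicit description of their domain.

## 6 Conclusion

For separable convex objectives, the errors of uniform affine approximation determine the oracle complexity up to universal constants. A small change to FWUA attains the optimal rate when no few coordinates dominate. We have not optimized the constants, and the one in the lower bound is very small. We leave open whether a method with cheap iterations attains (2) in all regimes, and what replaces (2) for $\ell_p$ balls with $p<2$.

## References

- A. Argyriou, M. Signoretto, J. Suykens. Hybrid conditional gradient-smoothing algorithms with applications to sparse and low rank regularization. arXiv:1404.3591, 2014.
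- S. Artstein-Avidan, O. Friedland, V. Milman, S. Sodin. Polynomial bounds for large Bernoulli sections of $\ell_1^N$. *Israel J. Math.*, 2006.
- G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- E. Cheung, Y. Li. Nonsmooth Frank-Wolfe using uniform affine approximations. arXiv:1710.05776, 2017.
- K. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Trans. Algorithms*, 2010.
- B. Cox, A. Juditsky, A. Nemirovski. Dual subgradient algorithms for large-scale nonsmooth learning problems. *Math. Program.*, 2014.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
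- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.
- D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.
- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
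- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.
- E. Richard, P.-A. Savalle, N. Vayatis. Estimation of simultaneously sparse and low rank matrices. *ICML*, 2012.
- J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.
- K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

---

# Supplementary Material

### Preliminaries

We use three published results.

**(F1)** Marginals of log-concave densities are log-concave. A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$ [Lovász and Vempala, 2007].

**(F2)** There is $c_1\in(0,1]$ such that, for every $n$, there are sign vectors $v_1,\dots,v_m\in\{\pm1\}^n$ with $c_1n\le m\le n$ and $\|\sum_ja_jv_j\|_1\ge c_1n\|a\|_2$ for all $a$. This is Kashin's theorem for sign matrices [Artstein-Avidan et al., 2006]. For small $n$, take $m=1$.

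Since $n\|a\|_2\ge\sqrt n\|a\|_1$, duality gives for each $\sigma\in\{\pm1\}^m$ a point $u(\sigma)\in[-1,1]^n$ with $\langle v_j,u(\sigma)\rangle=c_1\sqrt n\,\sigma_j$ for all $j$.

**(F3)** There is $C_1$ such that, for $m\le n$, $W\in[-1,1]^{m\times n}$ and $p\in[0,1]^n$, some $b\in\{0,1\}^n$ satisfies $\|W(b-p)\|_\infty\le C_1\sqrt n$ [Spencer, 1985; Lovász et al., 1986].

Write $f_i'$ for the right derivative, and put
$$\nu_i(r)=\sup_x\,[f_i'(x+r)-f_i'(x-r)],\qquad\omega_i(r)=r\nu_i(r),$$
$$\Psi_K(k)=\sup_{a\in K}\sum_i\log\big(1+k\,\omega_i(|a_i|/\sqrt k)/\epsilon\big).$$

**Lemma A.1.** For $\lambda\ge1$:

(a) $\nu_i$ is nondecreasing, $\nu_i(\lambda r)\le\lceil\lambda\rceil\nu_i(r)$, and $\lambda\omega_i(r)\le\omega_i(\lambda r)\le2\lambda^2\omega_i(r)$.

(b) $\omega_i/16\le E_i\le\omega_i$.

(c) $\Psi_K(\lambda^2k)\le\lambda\Psi_K(k)$.

(d) $\kappa$ is finite, $\Psi_K(k)>k$ for integers $1\le k<\kappa$, and $\Psi_K(k)\le16\sqrt{k\kappa}$ for $k\ge\kappa$.

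*Proof.* Part (a) follows by covering an interval with $\lceil\lambda\rceil$ shorter ones.

In (b), the tangent at the center gives the upper bound. For the lower bound, the second difference of $f_i$ is at most $4E_i(r)$, and
$$f_i(x+r)+f_i(x-r)-2f_i(x)=\int_0^r[f_i'(x+t)-f_i'(x-t)]\,dt.$$
The supremum of this over $x$ is at least $\frac r2\nu_i(r/2)\ge\omega_i(r)/4$.

Part (c) follows from (a) and $\log(1+\lambda u)\le\lambda\log(1+u)$. Part (d) follows from (b), (c) and the same inequality. ∎

### Proof of Theorem 3.1: upper bound

Absorb $c$ into $f$ and translate so that $z=0$. Neither change affects $\nu_i$.

**Step 1: reduction to a Euclidean ball.** Let $\psi_i(t)=\log(1+\kappa\,\omega_i(\sqrt{t/\kappa})/\epsilon)$. By Lemma A.1(a), $\psi_i(s)\le(1+2s/t)\psi_i(t)$ for $s\ge0$ and $t>0$. The least concave majorant $\bar\psi_i$ therefore satisfies $\bar\psi_i\le3\psi_i$.

The set $W=\{t\ge0:\sum_i\bar\psi_i(t_i)>48\kappa\}$ is convex and upward closed. It is disjoint from $K^2$ by Lemma A.1(d). Separation gives $\beta\ge0$ with $\langle\beta,t\rangle\le1$ on $K^2$ and $\langle\beta,t\rangle\ge1$ on $W$. Take $\beta=0$ if $W$ is empty.

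Increase $\beta$ slightly so that it is positive and the ellipsoid $K'=\{a:\sum_i\beta_ia_i^2\le2\}$ contains $K$. If $a\in K'$, then $(a_i^2/3)_i\notin W$. Concavity now gives $\Psi_{K'}(\kappa)\le144\kappa$, so $k=144^2\kappa$ satisfies $\Psi_{K'}(k)\le k$.

Rescale the coordinates so that $K'$ is the unit ball. We show that $O(k)$ calls suffice.

**Step 2: a cost for each coordinate.** Suppose $r\ge0$ satisfies
$$\log(1+k\omega_i(r_i)/\epsilon)\ge3k^2r_i^2\quad\text{for all }i.$$
Then $\|r\|_2^2\le1/k$. Otherwise $\|r\|_2^2=\lambda^2/k$ with $\lambda>1$, and the radii $r/\lambda$ give $\Psi_{K'}(k)\ge3k/2$ by Lemma A.1(a).

Choose each $r_i$ slightly above the supremum of the solutions of its inequality, and put $b_i=3k^2r_i^2$. Then $\sum_ib_i\le4k$ and $k\omega_i(r_i)/\epsilon\le b_ie^{b_i}$. Consequently
$$\nu_i(t)\le L_i(t+r_i)\quad\text{for all }t\ge0,\qquad L_i=3k\epsilon\,e^{b_i}.\tag{3}$$

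Put $h_j=2^j\epsilon$, $J=16k$ and $I_j=\{i:b_i>1+j/4\}$. Then $I_J$ is empty and $\sum_{j\ge0}|I_j|\le16k$.

Let $f^*$ be the convex conjugate. We claim that
$$f(x)+f^*(\xi)-\langle\xi,x\rangle\le h_j\quad\Longrightarrow\quad\sum_{i\notin I_j}(\xi_i-f_i'(x_i))^2\le Ck(2/3)^jh_j^2.\tag{4}$$
Let $g_i=f_i(x_i)+f_i^*(\xi_i)-\xi_ix_i\ge0$, so that $\sum_ig_i\le h_j$. Evaluating $f_i$ at $x_i\pm t$ and using (3) gives
$$t\,|\xi_i-f_i'(x_i)|\le g_i+L_it(t+r_i).$$
Optimizing over $t$ gives $(\xi_i-f_i'(x_i))^2\le2L_i^2r_i^2+8L_ig_i$. Now sum over $i\notin I_j$, using $L_i\le3k\epsilon\,e^{1+j/4}$, $\|r\|_2^2\le4/(3k)$ and $e^{1/4}/2<2/3$. This proves (4).

**Step 3: bounds and cuts.** A query $p$ returns a point $s$. Let $y$ minimize $f(y)-\langle p,y\rangle$ over the unit ball, and put
$$w=s-y,\qquad d(p)=f(y)+\langle p,w\rangle.$$
Then $\|w\|_2\le2$ and $d(p)\le\min_{\mathcal D}f$.

At any time, let $\mathcal A$ be the set of answers so far and $B$ the largest $d(p)$ so far. Let $x$ minimize $f$ over $\operatorname{conv}\mathcal A$, and put $U=f(x)$. Define
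$$M(\xi)=\min_{s\in\mathcal A}\langle\xi,s\rangle-f^*(\xi),\qquad\mathcal L=\{\xi:M(\xi)\ge B\}.$$
The function $M$ is concave, and $\mathcal L$ shrinks over time. We use three further facts.

- The optimality condition at $x$ gives $\xi^\circ\in\partial f(x)$ with $M(\xi^\circ)=U\ge B$. So $\mathcal L$ is nonempty.
- If $U-B\le h_j$, then $x$ and any $\xi\in\mathcal L$ satisfy the hypothesis of (4).
- For every past query and every $\xi$,
$$M(\xi)\le f(y)+\langle\xi,w\rangle\le B+\langle\xi-p,w\rangle.\tag{5}$$

The first query is $p=f'(0)$. By (3), it gives $U-B\le3\max_iL_i\le h_J$.

**Step 4: the method.** Run stages $j=J,\dots,1$. Stage $j$ starts with $U-B\le h_j$ and ends as soon as $U-B\le h_j/2$, possibly without any call. The final $x$ is $\epsilon$-optimal.

Put $\sigma_j=h_j/32$. At the start of stage $j$ we hold a positive log-concave density $\pi$ on $\mathbb R^n$. Define
$$P_j=\sup_{\xi\in\mathcal L}\ \mathrm{KL}\big(\mathcal N(\xi,\sigma_j^2I)\,\big\|\,\pi\big)\ge0.$$
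Initially $\pi=\mathcal N(f'(x),\sigma_J^2I)$, so $P_J=O(k)$ by (4).

Within a stage, query the mean $p$ of $\pi$. Unless this call ends the stage, replace $\pi$ by $\pi e^{-\varphi}/Z$, where $Z$ normalizes and
$$\varphi(u)=\big(1-8\langle u-p,w\rangle/h_j\big)_+.$$
This preserves log-concavity. By (F1), $Z\le1-e^{-1}(1-e^{-1})<0.768$.

Suppose $\langle\xi-p,w\rangle\ge h_j/4$. Using $(t-1)_+\le t^2/4$, the mean of $\varphi$ under $\mathcal N(\xi,\sigma_j^2I)$ is at most $64\sigma_j^2/h_j^2=1/16$. The update therefore lowers the divergence at $\xi$ by at least $-\log0.768-1/16>1/5$.

While the stage continues, the current $\xi^\circ$ has this margin for all of the stage's updates, by (5). Since divergences are nonnegative, the stage ends after some finite number $t_j$ of calls.

**Step 5: changing stages.** Suppose $t_j\ge1$, and take $M,B,\xi^\circ$ just before the last call. At that time $M(\xi^\circ)>B+h_j/2$.

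Let $\xi$ belong to $\mathcal L$ at the end of the stage. The midpoint $\bar\xi=(\xi+\xi^\circ)/2$ has $M(\bar\xi)\ge B+h_j/4$. By (5) and Step 4, its divergence is at most $P_j-(t_j-1)/5$. Push $\pi$ forward by the map $u\mapsto2u-\xi^\circ$. With $\sigma=2\sigma_j$, we obtain
$$\mathrm{KL}\big(\mathcal N(\xi,\sigma^2I)\,\|\,\pi\big)\le P_j-(t_j-1)/5\qquad\text{for all }\xi\in\mathcal L.$$
If $t_j=0$, the same bound holds with $\pi$ unchanged and $\sigma=\sigma_j$.

Pass to the marginal $e^{-V}$ of $\pi$ on the coordinates $I_{j-1}$. This does not increase the divergence, and $V$ is convex by (F1). With $g$ standard Gaussian, the marginal divergence equals
$$\mathbb E\,V(\xi_{I_{j-1}}+\sigma g)-|I_{j-1}|\log\sigma-\text{const}.$$
The first term is nondecreasing in $\sigma$, by convexity. Lowering $\sigma$ to $\sigma_{j-1}$ thus costs at most $|I_{j-1}|\log4$.

The next density is the product of this marginal with $\mathcal N(f_i'(x_i),\sigma_{j-1}^2)$ over $i\notin I_{j-1}$, where $x$ is the current minimizer. By (4),
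$$P_{j-1}\le P_j-(t_j-1)/5+|I_{j-1}|\log4+O\big(k(2/3)^j\big).$$
Summing over $j$ and using $P_0\ge0$ gives $\sum_jt_j=O(k)$. ∎

### Proof of Theorem 3.1: lower bound

We first treat objectives whose coordinates come in blocks of similar difficulty.

**Lemma A.2.** There is a universal integer $A\ge2$ with the following property. Let $F(y)=\sum_iF_i(y_i)$ be convex. Partition its coordinates into blocks $G$, with sizes $n_G$, integer depths $d_G\ge1$ and weights $\mu_G>0$ of sum at most 1. Suppose that, for each $i\in G$, the derivative $F_i'$ increases by at least $\epsilon A^{d_G}/\sqrt{n_G}$ on some interval of length at most $\mu_G/\sqrt{n_G}$.

Then, for suitable $y^0$ and $\bar t$, a randomized method needs $\Omega(\sum_Gn_Gd_G)$ calls to minimize $F(y)+t$ to accuracy $3\epsilon$ over compact convex subsets of $P\times[-\bar t,\bar t]$, where
$$P=\Big\{y:\sum_G\|y_G-y_G^0\|_\infty\le\tfrac12\Big\}.$$

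*Proof.* Let $\theta$ be a small universal constant with $1/\theta$ an integer. Put $A=256/\theta^4$ and $\gamma_d=\epsilon(2/\theta^3)^d$. For each block take vectors $v_j$ from (F2), and define
$$\|u\|_G=\max\Big\{\|u\|_2,\ \max_j|\langle v_j,u\rangle|\Big\}.$$

**States.** The construction has stages $d=\max_Gd_G,\dots,1$, followed by a terminal state $d=0$. A block is *active* when $d_G\ge d$.

In each state, block $G$ has a center $\zeta_G$, a half-width $w_G$ and a scale $\rho_G$. For each slope $q$ in the initial interval $[\zeta_i-w_G,\zeta_i+w_G]$, we fix a point $Y_i(q)$ with $q\in\partial F_i(Y_i(q))$. The map $Y_i$ is nondecreasing. We maintain
$$\rho_Gw_G\sqrt{n_G}=\gamma_{\min(d,d_G)},\qquad Y_i(\zeta_i+w_G)-Y_i(\zeta_i-w_G)\le\frac{\theta\mu_G\rho_G}{\sqrt{n_G}}.\tag{6}$$

Initially $\rho_G=2^{-d_G}/4$. Split the interval in the hypothesis into $1/(\theta\rho_G)$ equal parts. By the choice of $A$, the derivative $F_i'$ increases by at least $2w_G$ on one of them. Choosing the slope interval and the values of $Y_i$ from that part gives (6).

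Write $y=(Y_i(\zeta_i))_i$, so that $\zeta\in\partial F(y)$. Let $y^0$ be the initial $y$.

**Transitions.** In each stage, every vector $v_j$ of every active block receives a fresh uniform sign $\sigma_j$. Inactive blocks do not change. Write $\gamma=\gamma_d$, and use primes for the next state.

For an active block, put $\hat\zeta=\zeta_G+\frac12w_Gu(\sigma)$. Take the intervals of length $\theta w_G$ immediately to the left and to the right of each $\hat\zeta_i$. Split each into $1/\theta$ equal parts, and select in each a part on which $Y_i$ increases least.

The midpoints of the two selected parts bracket $\hat\zeta_i$ and are at most $2\theta w_G$ apart. By (F3), we can choose one midpoint $\zeta_i'$ for each $i$ so that
$$\Big|\rho_G\langle v_j,\zeta_G'-\zeta_G\rangle-\tfrac12c_1\gamma\sigma_j\Big|\le2C_1\theta\gamma\quad\text{for all }j.\tag{7}$$

Set $w_G'=\theta^2w_G/2$ and $\rho_G'=\theta\rho_G$. The new slope intervals lie inside the old ones, and (6) is preserved. Also $\|\zeta_G'-\zeta_G\|_G\le w_G\sqrt{n_G}$ for small $\theta$.

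Denote the terminal state by stars. Summing over the later moves gives
$$\rho_G\|\zeta_G^*-\zeta_G\|_G\le2\gamma_{\min(d,d_G)},\qquad\rho_G\|\zeta_G^*-\zeta_G'\|_G\le\theta^2\gamma\quad(G\text{ active}).\tag{8}$$

**The domains.** Identify a point $(u,t)$ with the affine function $q\mapsto\langle q,u\rangle+t$. Let $b=0$ initially, and $b'=b+8\theta\gamma$. In each state define
$$\Lambda(q)=\langle q,y\rangle-F(y),\qquad N(q)=\max_{G\text{ active}}\rho_G\|q_G-\zeta_G\|_G,$$
$$M(q)=\sum_{l<d}\ \max_{G:\,d_G=l}\rho_G\|q_G-\zeta_G\|_G,\qquad H=\Lambda+b-M.$$
Empty maxima are zero. Each stage contributes the concave functions
$$H+3\gamma-N\qquad\text{and}\qquad H(q)+\sigma_j\rho_G\langle v_j,q_G-\zeta_G\rangle,\tag{9}$$
with one function of the second kind for each of its signs.

Each norm $\|\cdot\|_G$ is a maximum of linear forms with coefficients in $[-1,1]$. So each function in (9) is the minimum of a compact family of points $(u,t)$. These points have $u\in P$, because the initial scales sum over the depths to at most $1/4$, and (6) bounds $\sum_G\|y_G-y_G^0\|_\infty$ by $\theta$.

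Let $\mathcal D_\sigma$ be the convex hull of these families and of $P\times\{\bar t\}$, with $\bar t$ large and independent of the signs. Let $\mathcal D_\sigma^+$ be the convex hull of $\mathcal D_\sigma$ and the *hidden point* $\Lambda^*+b^*$, that is, $(y^*,b^*-F(y^*))$. The objective value of the hidden point is $b^*$.

**The hidden point is better than all of $\mathcal D_\sigma$.** Evaluate (9) at $q=\zeta^*$. By (7) and (8), each value is at least $H(\zeta^*)+(c_1/2-O(\theta))\gamma$. Moreover $M(\zeta^*)=O(\theta\gamma)$ and $b^*-b=O(\theta\gamma)$. By (6),
$$\Lambda^*(\zeta^*)-\Lambda(\zeta^*)\le\langle\zeta^*-\zeta,y^*-y\rangle\le\theta\gamma.$$
For small $\theta$, each value therefore exceeds $\Lambda^*(\zeta^*)+b^*$ by at least $c_1\gamma_1/4>3\epsilon$. The same holds on $P\times\{\bar t\}$ when $\bar t$ is large. Since $\zeta^*\in\partial F(y^*)$, every $(u,t)\in\mathcal D_\sigma$ satisfies
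$$F(u)+t\ge\langle\zeta^*,u\rangle+t-\Lambda^*(\zeta^*)>b^*+3\epsilon.$$
Hence no output is correct for both $\mathcal D_\sigma$ and $\mathcal D_\sigma^+$.

**Later stages are masked by earlier ones.** For every $q$, (6) and the bound on $\|\zeta_G'-\zeta_G\|_G$ give
$$\Lambda'-\Lambda\ge\langle q-\zeta',y'-y\rangle\ge-\theta(N+\gamma),\qquad N'+M'\le\theta(N+\gamma)+M.$$
Therefore
$$H'-N'\ \ge\ H+2\theta(3\gamma-N)\ \ge\ H+\min\{0,3\gamma-N\}\ \ge\ H-N.\tag{10}$$
Every function in (9) is at least $H-N$, and the hidden point is at least $H^*-N^*$. By induction on (10), all later stages and the hidden point are at least $H+\min\{0,3\gamma-N\}$ everywhere.

**Each call reveals few signs.** Order the families as follows: first $P\times\{\bar t\}$, then the stages in turn, then the hidden point. Within a stage use the order of (9), with the signs in a fixed order. The LMO returns the lexicographically least minimizer in the first family that contains a minimizer.

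A query whose coefficient on $t$ is nonpositive is answered from $P\times\{\bar t\}$, whatever the signs are. Scale any other query to the form $(q,1)$.

Take the earliest stage that has unrevealed signs. Reveal them in decreasing order of $\rho_G|\langle v_j,q_G-\zeta_G\rangle|$, breaking ties by the fixed order. Stop at the first *blocking* sign, meaning $\sigma_j=-\operatorname{sgn}\langle v_j,q_G-\zeta_G\rangle$, with $\operatorname{sgn}0=1$. If the stage runs out of signs, continue with the next one.

Once a blocking sign is found, the known families attain a value at most $H+\min\{0,3\gamma-N\}$ at $q$. No unrevealed sign of that stage gives a smaller value than the blocking sign, and no later family gives a smaller value than this bound. Ties go to the known families. So the answer depends only on the revealed signs, and it is the same for $\mathcal D_\sigma$ and $\mathcal D_\sigma^+$.

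Given the past, each newly revealed sign blocks with probability $1/2$. Thus $T$ calls require at most $2T$ signs in expectation. The total number of signs is $S\ge c_1\sum_Gn_Gd_G$.

Suppose $T\le S/8$. By Markov's inequality, the runs on $\mathcal D_\sigma$ and $\mathcal D_\sigma^+$ with the same seed coincide with probability at least $3/4$. Both then succeed with probability at most $1/4$. A valid method would succeed on both with probability at least $1/3$. ∎

*Proof of the lower bound.* Put $Q=8A$, $U=Q^3$, $B=8U$ and $k=\lfloor(\kappa-1)/B^2\rfloor$. One call is always needed to return a feasible point, so assume $k\ge1$.

By Lemma A.1(c,d), $\Psi_K(k)>Bk$. There are therefore $a\in K$ with $a\ge0$, and points $x_i$, such that
$$\sum_i\log(1+u_i)>Bk,\qquad u_i=\frac{\sqrt k\,a_i}{\epsilon}\Big[f_i'\Big(x_i+\frac{a_i}{\sqrt k}\Big)-f_i'\Big(x_i-\frac{a_i}{\sqrt k}\Big)\Big].$$
Set aside a coordinate $i_0$ with the smallest $u_i$. The remaining sum exceeds $Bk/2=4Uk$.

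**Bundles.** Each coordinate with $u_i\ge U$ forms its own bundle. Merge the others greedily into bundles with totals in $[U,2U)$, leaving a remainder of total below $U$. Write $\bar u_j$ for the total of bundle $j$.

If there are at least $k$ bundles, keep $k$ of them. Otherwise keep all. In that case the merged coordinates and the remainder contribute at most $2Uk$ to the sum, so $\sum_j\log\bar u_j\ge2Uk-k$. In both cases we have at most $k$ bundles, with $\sum_j\log_Q\bar u_j\ge3k$.

Define $F_j(y)=\sum_{i\in\text{bundle }j}f_i(x_i+a_iy)$. Its derivative increases by $\epsilon\bar u_j/\sqrt k$ on $[-1/\sqrt k,1/\sqrt k]$.

**Blocks.** Let block $l$ consist of the $n_l$ bundles with $\lfloor\log_Q\bar u_j\rfloor=l$. Then $\sum_lln_l\ge2k$. Discard the blocks with $n_l<4^{-l}k$. The rest satisfy $\sum_lln_l\ge k$.

For a bundle in a remaining block $l$, split its interval into $2^{l+1}$ equal parts. Each part has length at most $2^{-l}/\sqrt{n_l}$. On one of them $F_j'$ increases by at least
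$$2^{-l-1}Q^l\epsilon/\sqrt k\ \ge\ \epsilon A^l/\sqrt{n_l}.$$
So Lemma A.2 applies with depths $l$ and weights $2^{-l}$. It gives a lower bound of $\Omega(k)$ calls.

**Embedding.** Map $(y,t)$ to the point whose coordinates are $x_i+a_iy_j$ on each retained bundle $j$, $x_{i_0}+\eta t$ at $i_0$, and $x_i$ elsewhere. Let $c$ equal $1/\eta$ at $i_0$ and zero elsewhere.

For small $\eta>0$, the image of $P\times[-\bar t,\bar t]$ lies in a translate of $K$. On this image, $f+\langle c,\cdot\rangle$ is within $\epsilon$ of $F(y)+t$ plus a constant. An $\epsilon$-accurate method therefore solves the problem of Lemma A.2, and $T_{\rm ran}=\Omega(\kappa)$. ∎

### Proof of Proposition 4.1

Let $h=1/(4\beta)$, $f(x)=|x_1|+x_2$, $\mathcal D=\operatorname{conv}\{(0,0),(\pm1,h)\}$ and $x^{(0)}=(-1,h)$. The minimum is 0.

Suppose $|x_1^{(k)}|\ge\alpha^{(k)}/2$. The secant slope $\xi_1$ then has the sign of $x_1^{(k)}$ and magnitude at least $1/(2\beta)>h$, while $\xi_2=1$. So the LMO returns $(-\operatorname{sgn}x_1^{(k)},h)$. Induction gives, for $k\ge1$,
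$$x^{(k)}=\Big((-1)^{k+1}\frac{2\lceil k/2\rceil}{k(k+1)},\ h\Big),$$
because this point has $|x_1^{(k)}|\ge1/(k+1)\ge\alpha^{(k)}/2$. Hence $f(x^{(k)})\ge h$ for all $k$. ∎

### Proof of Theorem 4.2

Consider one coordinate and drop its index. Let
$$\phi(x,\tau)=\tfrac12\int_{-1}^1f(x+\tau u)\,du,\qquad\Gamma(\tau)=\int_0^\tau\nu(r)\,dr\le\omega(\tau).$$
Up to a constant, $\phi(\cdot,\tau)$ is the smooth approximation of Cheung and Li. It is convex and has slope $\xi$ at $x$. For $\tau>0$, its derivative is Lipschitz with constant $\nu(\tau)/(2\tau)$. Also $\phi(x,0)=f(x)$, and $0\le\partial_\tau\phi\le\nu(\tau)/4$ almost everywhere.

Let $\delta$ be the step, and put $\hat\tau=\sqrt{\tau^2+\delta^2}$. We claim that
$$\phi(x+\delta,\tau)-\phi(x,\tau)-\xi\delta\le\tfrac52\,[\Gamma(\hat\tau)-\Gamma(\tau)].\tag{11}$$

- If $0<|\delta|\le\tau$, the left side is at most $\nu(\tau)\delta^2/(4\tau)$, and $\hat\tau-\tau\ge2\delta^2/(5\tau)$.
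- If $|\delta|>\tau$, the left side is at most $|\delta|\nu(|\delta|/2)$. The interval $[\tau,\hat\tau]$ contains a subinterval of length $2|\delta|/5$ that lies above $|\delta|/2$.

Both cases give (11).

The next radius $\tau'$ satisfies $(1-\alpha)\hat\tau\le\tau'\le\hat\tau\le2\tau'$. The last inequality holds because $\alpha\le2/3$ for $k\ge1$, and $\tau=0$ for $k=0$. Hence $\Gamma(\hat\tau)-\Gamma(\tau')\le\alpha\omega(\hat\tau)\le4\alpha\omega(\tau')$. With (11) and the bounds on $\partial_\tau\phi$, this yields
$$\phi(x+\delta,\tau')-3\Gamma(\tau')\le\phi(x,\tau)-3\Gamma(\tau)+\xi\delta+12\alpha\,\omega(\tau').\tag{12}$$

Now let $x^\star$ be a minimizer, and define
$$P_k=\sum_i\big[\phi_i(x_i^{(k)},\tau_i^{(k)})-3\Gamma_i(\tau_i^{(k)})\big]-f(x^\star),\qquad W_k=\sum_i\omega_i(\tau_i^{(k)}).$$
Convexity and $\phi_i\le f_i+\Gamma_i/4$ give
$$\langle\xi,s^{(k)}-x^{(k)}\rangle\le\langle\xi,x^\star-x^{(k)}\rangle\le-P_k.$$
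Summing (12) over the coordinates gives $P_{k+1}\le(1-\alpha^{(k)})P_k+12\alpha^{(k)}W_{k+1}$. Therefore
$$f(x^{(k)})-f(x^\star)\le3W_k+P_k\le3W_k+\frac{24}{k(k+1)}\sum_{t=1}^ktW_t.\tag{13}$$

Unrolling the update of the radii gives
$$(\tau_i^{(t)})^2=\sum_{j<t}\frac{4(j+1)}{(j+2)\,t(t+1)}\,(s_i^{(j)}-x_i^{(j)})^2.$$
The coefficients sum to at most $4/t$, and $s^{(j)}-x^{(j)}\in2K$. Assumption 2.1 thus gives $\tau^{(t)}\in(4/\sqrt t)K$. By Lemma A.1(a),
$$W_t\le\frac{32k}{t}\,\sup_{a\in K}\sum_i\omega_i(|a_i|/\sqrt k)\qquad(t\le k).$$
Substitute this in (13) and apply Lemma A.1(b). ∎

### Proof of Corollary 4.3

Take $\epsilon=\mathcal E/2$. The numbers $u_i=kE_i(|a_i|/\sqrt k)/\epsilon$ lie in $[0,2]$ and sum to $2k$. Since $\log(1+u)>u/2$ on $(0,2]$, we have $\Psi_K(k)>k$. Lemma A.1(d) gives $\kappa>k/256$, and Theorem 3.1 applies.

For the second statement, the vector with all entries $\bar a=Rn^{-1/p}$ gives the lower bound. Every $a\in K$ has $\|a\|_2^2\le n\bar a^2$, and Lemma A.1(a,b) gives
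$$E(|a_i|/\sqrt k)\le16(1+2a_i^2/\bar a^2)\,E(\bar a/\sqrt k).$$
Summing over $i$ and applying Theorem 4.2 gives the upper bound. ∎

### Proof of Corollary 5.1

Part (b) is immediate, since the left side of (2) does not depend on $k$.

For (a), put $\beta_i=w_iR/(2\epsilon)$ and $S=\sum_i\log(1+\beta_i^2)$. The left side of (2) is the supremum of $\sum_i\log(1+t_i\beta_i)$ over $t\ge0$ with $\|t\|_2^2\le k$. Since $(1+t\beta)^2\le(1+t^2)(1+\beta^2)$, this is at most $(k+S)/2$. Thus $\kappa\le1+S$.

For $k\le S$, choose $t_i=\sqrt{k/(2S)}\min\{1,\beta_i\}$. This is feasible and gives a value of at least $\sqrt{kS/8}$. Thus $\kappa\ge S/8$. ∎

### Proof of Corollary 5.2

Put $z=\delta^2/(n\epsilon)+\lambda^2\delta^2/\epsilon^2$. The data $Y$ supplies an arbitrary linear term.

**Upper bound.** The trace norm ball lies in the Frobenius ball $K$ of radius $\delta$. For the quadratic term alone, concavity gives $\kappa=\lceil n\log(1+\delta^2/(2n\epsilon))\rceil$. Corollary 5.1(a) treats the $\ell_1$ term. The quantity $\Psi_K$ is subadditive in $f$, so Lemma A.1(c,d) gives $\kappa=O(1+n\log(1+z))$ for their sum.

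**Lower bound.** Put $m=\lfloor\min\{n/2,\,nz/(9A^2)\}\rfloor$. If $m=0$, the trivial bound of one call suffices.

Otherwise choose $m+1$ disjoint rectangles of entries, each of area at least $n/(16m)$, using row segments or bands of rows. Reserve an entry of the last rectangle for $t$. For $j\le m$, let $V_j$ be constant on rectangle $j$ and zero elsewhere, with Frobenius norm $\delta$. It has rank one, so its trace norm is also $\delta$.

Along $V_j$, the objective without its linear term is $\delta^2y^2+\lambda\|V_j\|_1|y|$. On $[-1/(2m),1/(2m)]$, its derivative increases by at least
$$\frac{2\delta^2}{m}+\frac{\lambda\delta}{2}\sqrt{\frac nm}\ \ge\ \frac\epsilon3\sqrt{\frac{nz}{m}}.$$
Apply Lemma A.2 with singleton blocks, weights $1/m$ and depth $d=\lfloor\log_A(\frac13\sqrt{nz/m})\rfloor\ge1$. Embed the domains by $X=\sum_jy_jV_j$, with $\eta t$ in the reserved entry and a linear term as in the proof of Theorem 3.1. For small $\eta$, they lie in a trace norm ball of radius $\delta$. The resulting bound is $\Omega(md)=\Omega(n\log(1+z))$. ∎
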